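\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\bits}{\mathsf{b}}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\title{Federated Learning with Relative Fairness\\ Beyond the Convexity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nakakita, Kaneko, Takamaeda-Yamazaki, and Imaizumi formulate relative fairness in federated learning as a minimax problem whose client weights may be negative. For $m$-strongly convex and $M$-smooth losses with gradient variance $\delta^2$, they prove the rate $\mathcal{O}(\delta^2/R+1/R^2)$ in $R$ rounds, provided that the total negative weight is below $m/M$. We remove this restriction. Let $\mu$ and $L$ be the worst-case lower and upper curvatures of the weighted losses, where $\mu$ may be negative. From initial distance $\rho$ and with aggregated noise level $\sigma$, our algorithm has objective error at most
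\[
\frac{\max\{-\mu,0\}}{2}\rho^2+\mathcal{O}\left(\frac{L\rho^2}{R^2}e^{-R\sqrt{|\mu|/L}/42}+\min\left\{\frac{\sigma^2}{|\mu|R},\frac{\sigma\rho}{\sqrt R}\right\}\right).
\]
Thus the nonconvex problem is solved down to the first term as fast as a $|\mu|$-strongly convex one. For $\mu<0$ we prove a lower bound for each of the three terms. In particular, for every ambiguity set, reducing the first term by any constant factor requires exponentially many bits in the dimension, even with unlimited local computation.
\end{abstract}

\maketitle

\section{Introduction}

In federated learning, a server trains one model for many clients while the data stay with the clients \citep{mcmahan2017}. A model with a small average loss may still serve some clients poorly. Distributionally robust optimization (DRO) addresses this by minimizing the worst mixture of the client losses \citep{mohri2019}.

\citet{nakakita2024} ask in addition for \emph{relative fairness}, a small disparity between large and small losses. Their objective subtracts $\varphi$ times the best mixture from the worst one. This is a DRO problem with signed weights, and they show that the relative unfairness of its solutions does not increase with $\varphi\in[0,1)$. Their main algorithmic result, Theorem 3 of their paper, is a convergence rate for an algorithm named \textsc{Scaff-PD-IA}.

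That theorem covers only small $\varphi$. For the standard ambiguity sets it requires $\varphi<m/(M+m)$, where $M/m$ is the condition number of the losses. The value $\varphi=0.2$ used in their experiments is therefore covered only if $M/m<4$. The obstacle is convexity: for $\varphi>m/M$, the objective can be nonconvex although every client loss is strongly convex.

In this study, we give a global convergence guarantee for every $\varphi$. Up to the convexity threshold, the error tends to zero at accelerated rates. Beyond it there is an error floor, which we determine exactly. The floor itself can be reached by convexifying the objective with a quadratic, but this gives only the convex rates $1/R^2$ and $1/\sqrt R$. We show that it can be approached at an accelerated \emph{linear} rate, with a $1/R$ noise term.

Our contributions are as follows.

\textbf{Algorithm.}
We give a multistage accelerated method, \textsc{Mapl-IA}, for arbitrary compact convex sets of signed weights. On the nonconvex side it reverses the usual restart schedule: stages get shorter, and early stages receive the most weight.

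\textbf{Convergence Guarantee.}
Theorem \ref{thm:main} places no restriction on the negative weights, and it drops the assumption of \citet{nakakita2024} that projections are never active. On the range covered by their theorem, it replaces $1/R^2$ by an exponentially small term.

\textbf{Lower Bounds.}
Beyond the threshold, the floor is optimal including its constant (Theorem \ref{thm:floor}). Theorems \ref{thm:rounds} and \ref{thm:samples} bound from below the excess over the floor in terms of rounds and samples. For the standard ambiguity sets with $\varphi\le1/2$, they match Theorem \ref{thm:main} up to universal constants, also in the exponent, and a factor $n$, the number of clients, in the variance. Corollary \ref{cor:speedup} removes this factor as $R\to\infty$.

\subsection{Related Works}
Federated DRO with nonnegative weights is studied by \citet{mohri2019}, \citet{deng2020}, and \citet{yu2023}; \textsc{Scaff-PD-IA} extends the last of these. \citet{lan2023} obtain optimal accelerated round complexities for nonnegative weights and exact gradients. They linearize the losses inside the maximum, following \citet[Section 2.3]{nesterov2004}. We use the same prox-linear step, and our rates in the convex noiseless case are the ones this technique is known to give. Our inner loop has the linear coupling form of \citet{allenzhu2017}. Independent samples for the weights and for the update are used in stochastic multi-objective learning \citep{chen2023}. Restarts with growing stages are standard for strongly convex stochastic problems \citep{ghadimi2013,aybat2019}.

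Without convexity, guarantees usually concern stationary points. \citet{drusvyatskiy2019} analyze prox-linear methods for a class containing our objective, including a method that accelerates under convexity. \citet{davis2019} treat stochastic weakly convex problems, and \citet{erraji2026} prove stationarity for a federated fairness objective containing differences of losses. Our criterion is the global optimality gap. The closest idea comes from gradient flows. For an $\ell$-weakly convex $F$, integrating the evolution variational inequality \citep{ambrosio2008,muratori2020} gives
\[
F(\theta_t)-F(u)\le \frac{\ell\|\theta_0-u\|^2}{2(1-e^{-\ell t})}.
\]
Our outer loop is a discrete, accelerated, and stochastic counterpart of this estimate.

Regarding lower bounds, \citet{arjevani2015} split a quadratic chain between machines to bound the number of rounds for convex problems under a span assumption. \citet{alistarh2021} use set disjointness to show that nonconvex Lipschitz optimization needs exponential communication. We adapt both ideas, the first with a chain whose solution grows geometrically. We also use round elimination \citep{miltersen1998,sen2008} and a rarely informative Bernoulli oracle as in \citet{arjevani2023}. We are not aware of earlier work that determines the floor together with the rates of approach to it.

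\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\Delta^{n-1}$ for the probability simplex in $\R^n$. For a compact set $\Lambda$, let $\|\Lambda\|_p=\max_{\lambda\in\Lambda}\|\lambda\|_p$. The projection onto $\Theta$ is $\Pi_\Theta$. For functions or vectors indexed by clients, a subscript $\lambda$ denotes the weighted sum, as in $f_\lambda=\sum_i\lambda_if_i$.

\section{Preliminary}

\subsection{Learning with Relative Fairness}
We recall the framework of \citet{nakakita2024}. Client $i\in[n]$ has a loss $f_i:\R^d\to[0,\infty)$. For compact convex sets $A,B\subset\Delta^{n-1}$, put $F_A=\max_{a\in A}f_a$ and $F_B=\min_{b\in B}f_b$. The relative unfairness index is $\mathfrak{R}=F_A/F_B$. The integrated ambiguity set is
\[
\Lambda_\varphi(A,B)=\left\{\frac{a-\varphi b}{1-\varphi}:a\in A,\ b\in B\right\},\qquad \varphi\in[0,1).
\]
With $\Lambda=\Lambda_\varphi(A,B)$, the learning problem is
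\begin{equation}\label{eq:problem}
\min_{\theta\in\Theta}F(\theta),\qquad F(\theta):=\max_{\lambda\in\Lambda}f_\lambda(\theta),
\end{equation}
and then $F=(F_A-\varphi F_B)/(1-\varphi)$. We allow any compact convex set $\Lambda$ of vectors whose entries sum to one. Throughout, $\theta^\star$ is a minimizer of $F$ on $\Theta$.

\subsection{Convexity Threshold}
Let the losses be $m$-strongly convex and $M$-smooth. The largest total negative weight in $\Lambda$ is $\nu:=(\|\Lambda\|_1-1)/2$. Define
\[
\mu:=m-\nu(M-m),\qquad L:=M+\nu(M-m),\qquad \ell:=\max\{-\mu,0\}.
\]
The curvature of every $f_\lambda$ lies between $\mu$ and $L$ (Lemma \ref{lem:curvature}), and $|\mu|\le L$. We call $\mu=0$ the \emph{convexity threshold}.

Theorem 3 of \citet{nakakita2024} assumes $\nu<m/M$, which implies $\mu>0$. It also assumes that the unprojected updates stay in $\Theta$ almost surely. It concludes that the output after $R$ rounds satisfies
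\begin{equation}\label{eq:old}
\Ep\|\hat\theta-\theta^\star\|^2=\mathcal{O}(\delta^2/R+1/R^2).
\end{equation}

\begin{example}[Conditional Value-at-Risk]\label{ex:cvar}
Let $A=B=\{a\in\Delta^{n-1}:\max_ia_i\le1/(\alpha n)\}$, where $\alpha\le1/2$ and $\alpha n$ is a positive even integer. Both $\|\lambda\|_1$ and $\|\lambda\|_2$ are maximized when $a$ and $b$ are uniform on disjoint sets of size $\alpha n$. Hence
\[
\nu=\frac{\varphi}{1-\varphi},\qquad \mu=\frac{m-\varphi M}{1-\varphi},\qquad L=\frac{M-\varphi m}{1-\varphi},\qquad n\|\Lambda\|_2^2=\frac{1+\varphi^2}{\alpha(1-\varphi)^2}.
\]
The threshold is $\varphi=m/M$.
\end{example}

\section{Algorithm}

We now describe \textsc{Mapl-IA}, a multistage accelerated prox-linear method with integrated ambiguity. As in \textsc{Scaff-PD-IA}, every client reports one exact loss value per round. It also computes at most $J\ge2$ stochastic gradients.

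\subsection{Algorithm Design}
Algorithm \ref{alg:main} runs a sequence of stages, given in Algorithm \ref{alg:stage}. A stage with center $c$ works on the convex function $F+\frac{\ell}{2}\|\cdot-c\|^2$. The design has two main features.

\paragraph{Independent Batches.}
The server chooses the weights $\lambda^t$ by solving a linearized minimax problem. These weights depend on the gradient noise, so the corresponding weighted gradient is biased. We therefore use a second batch, drawn in the same round, to update the sequence $z_t$.

\paragraph{Direction of Restarts.}
A stage returns a point $x$ with small objective value and an auxiliary point $z$. If $\mu>0$, we restart from $x$ and lengthen the stages. If $\mu<0$, we restart from $z$ and shorten them. The reason is a trade-off in Lemma \ref{lem:stage}: up to noise, a stage whose error exceeds $\frac\ell2\|c-\theta^\star\|^2$ returns a point $z$ closer to $\theta^\star$ than $c$. Later stages amplify this gain geometrically. They also amplify the noise, so the first stages need the most samples.

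\begin{algorithm}
\caption{\textsc{Mapl-IA}$(\theta^0,R)$, for $\mu\neq0$}\label{alg:main}
\begin{algorithmic}
\State $T_\circ\gets\lceil\sqrt{96L/|\mu|}\rceil$, \ $S\gets\lfloor R/(2T_\circ)\rfloor$, \ $c^0\gets\theta^0$
\For{$k\gets1$ to $S$}
\State $j\gets S-k$ if $\mu>0$, and $j\gets k-1$ if $\mu<0$
\State $T_k\gets T_\circ+\lfloor R/2^{j+2}\rfloor$
\State $(x^k,z^k)\gets\textsc{Stage}(c^{k-1},T_k,|\mu|/3)$
\State $c^k\gets x^k$ if $\mu>0$, and $c^k\gets z^k$ if $\mu<0$
\EndFor
\Ensure $\hat\theta=x^S$ if $\mu>0$; if $\mu<0$, $\hat\theta=x^k$ with probability proportional to $4^{-k}$, $k\in[S]$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{\textsc{Stage}$(c,T,\gamma)$}\label{alg:stage}
\begin{algorithmic}
\State $\beta\gets\gamma T(T+1)/8$, \ $x_0\gets c$, \ $z_0\gets c$
\For{$t\gets1$ to $T$}
\State Broadcast $y_t\gets\frac{t-1}{t+1}x_{t-1}+\frac{2}{t+1}z_{t-1}$
\State Client $i$ sends $f_i(y_t)$ and two independent means $\hat g_i,\hat g_i'$ of $\lfloor J/2\rfloor$ stochastic gradients at $y_t$
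\State $g_i\gets\hat g_i+\ell(y_t-c)$, \ $g_i'\gets\hat g_i'+\ell(y_t-c)$
\State $(x_t,\lambda^t)\gets$ a saddle point of $\min_{x\in\Theta}\max_{\lambda\in\Lambda}\{f_\lambda(y_t)+\langle g_\lambda,x-y_t\rangle+\frac\beta2\|x-y_t\|^2\}$
\State $z_t\gets\Pi_\Theta\big(z_{t-1}-\frac{t}{4\beta}g'_{\lambda^t}\big)$
\EndFor
\Ensure $(x_T,z_T)$
\end{algorithmic}
\end{algorithm}

The subproblem in Algorithm \ref{alg:stage} is strongly convex in $x$ and linear in $\lambda$. It needs no communication, but it costs the server more than a step of \textsc{Scaff-PD-IA}.

\subsection{Theoretical Analysis}

\subsubsection{Assumptions}
The following are the standing conditions and Assumptions 3--5 of \citet{nakakita2024}.

\begin{assumption}\label{as:sets}
$\Theta\subset\R^d$ and $\Lambda\subset\{\lambda\in\R^n:\sum_i\lambda_i=1\}$ are nonempty, compact, and convex.
\end{assumption}

\begin{assumption}\label{as:loss}
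Each $f_i:\R^d\to[0,\infty)$ is continuously differentiable. There are $0<m\le M$ such that, for all $i$, $x$, and $y$,
\[
\frac m2\|x-y\|^2\le f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\le\frac M2\|x-y\|^2.
\]
\end{assumption}

\begin{assumption}\label{as:noise}
Stochastic gradients are unbiased and satisfy $\Ep\|\nabla f_i(\theta,\xi)-\nabla f_i(\theta)\|^2\le\delta^2$. The samples $\xi$ are independent across clients and calls.
\end{assumption}

\subsubsection{Convergence Statement}
Put
\[
\sigma^2:=\frac{n\|\Lambda\|_2^2\,\delta^2}{\lfloor J/2\rfloor},\qquad r:=R\sqrt{|\mu|/L}.
\]
The factor $n\|\Lambda\|_2^2$ equals the skewness in the generalization bound of \citet{nakakita2024}.

\begin{theorem}[Convergence for every ambiguity set]\label{thm:main}
Let Assumptions \ref{as:sets}--\ref{as:noise} hold, and let $\theta^0\in\Theta$ and $R\in\N$.
\begin{enumerate}
\item[(i)] If $r\ge22$, then Algorithm \ref{alg:main} uses at most $R$ rounds, and
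\begin{equation}\label{eq:main1}
\Ep F(\hat\theta)-F(\theta^\star)\le\left(\frac\ell2+\frac{3|\mu|}{2}e^{-r/21}\right)\|\theta^0-\theta^\star\|^2+\frac{288\sigma^2}{|\mu|R}.
\end{equation}
If $\mu<0$, this also holds with $\theta^\star$ replaced by any $u\in\Theta$. If $\mu>0$, then $\theta^\star$ is unique and
\begin{equation}\label{eq:main2}
\Ep\|\hat\theta-\theta^\star\|^2\le3e^{-r/21}\|\theta^0-\theta^\star\|^2+\frac{576\sigma^2}{\mu^2R}.
\end{equation}
\item[(ii)] Let $\mu$ be arbitrary, and let $\rho>0$ satisfy $\|\theta^0-\theta^\star\|\le\rho$. Use Algorithm \ref{alg:main} if $r\ge22$ and $\sigma\le|\mu|\rho\sqrt R$. Otherwise return the first output of $\textsc{Stage}(\theta^0,R,\gamma)$ with $\gamma=\max\{32L/R^2,4\sigma/(\rho\sqrt R)\}$. Then
\begin{equation}\label{eq:main3}
\Ep F(\hat\theta)-F(\theta^\star)\le\frac{\ell\rho^2}{2}+1500\frac{L\rho^2}{R^2}e^{-r/42}+288\min\left\{\frac{\sigma^2}{|\mu|R},\frac{\sigma\rho}{\sqrt R}\right\},
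\end{equation}
where the minimum means its second entry if $\mu=0$.
\end{enumerate}
\end{theorem}

Bound \eqref{eq:main2} improves the rate \eqref{eq:old} on the larger range $\nu(M-m)<m$. For $r<22$ it holds trivially with $\hat\theta=\theta^0$. The main novelty is the case $\mu<0$, where the terms above the floor $\ell\rho^2/2$ are the same as for curvature $+|\mu|$. The proof uses Assumption \ref{as:loss} only through the curvature bounds \eqref{eq:curvature} on $\Theta$. It therefore also covers nonconvex client losses that satisfy \eqref{eq:curvature} with some $|\mu|\le L$.

Smoothing \citep{nesterov2005} removes the factor $n$ from the leading noise term.

\begin{corollary}\label{cor:speedup}
Let Assumptions \ref{as:sets}--\ref{as:noise} hold with $\mu\ne0$, and let $\Theta$ lie within distance $\rho$ of $\theta^0\in\Theta$. Let $L_{\lambda\theta}$ be a Lipschitz constant of $\theta\mapsto(f_i(\theta))_{i\in[n]}$ on $\Theta$. Applied to a smoothing of $F$, Algorithm \ref{alg:main} achieves, as $R\to\infty$,
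\[
\Ep F(\hat\theta)-F(\theta^\star)\le\frac{\ell\rho^2}{2}+\frac{288\|\Lambda\|_2^2\delta^2}{|\mu|\lfloor J/2\rfloor R}+\mathcal{O}(R^{-3/2}).
\]
The last term depends only on $m$, $M$, $\Lambda$, $\rho$, and $L_{\lambda\theta}$.
\end{corollary}

\subsection{Consequences for Fairness}
The fairness theorems of \citet{nakakita2024} concern exact solutions. The next result concerns outputs that can be computed beyond the threshold.

\begin{proposition}\label{prop:fair}
Let Assumptions \ref{as:sets}--\ref{as:noise} hold with $\Lambda=\Lambda_\varphi(A,B)$, $A\cap B\neq\varnothing$, and $\mu<0$.
\begin{enumerate}
\item[(i)] The method of Theorem \ref{thm:main}(ii), run with $\Lambda_{m/M}(A,B)$ and $\rho>\operatorname{diam}\Theta$, satisfies
\[
\limsup_{R\to\infty}\Ep F(\hat\theta)\le\frac{1-m/M}{1-\varphi}F(\theta^\star).
\]
\item[(ii)] Suppose that $F_B>0$ on $\Theta$ and that $\theta^0$ minimizes $F_A$ on $\Theta$. Put $\Gamma=F(\theta^0)-\min_{u\in\Theta}\{F(u)+\frac\ell2\|u-\theta^0\|^2\}$. Then Algorithm \ref{alg:main} satisfies
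\[
\liminf_{R\to\infty}\Ep\frac{1}{\mathfrak{R}(\hat\theta)}\ge\frac{1}{\mathfrak{R}(\theta^0)}+\frac{(1-\varphi)\Gamma}{\varphi F_A(\theta^0)}.
\]
\end{enumerate}
\end{proposition}

If $F$ has a negative derivative in some feasible direction at $\theta^0$, then $\Gamma>0$. In that case (ii) is a strict fairness improvement over ordinary DRO.

\section{Theory on Lower Bounds}\label{sec:lower}

Fix $m$, $M$, and any $\Lambda$ with $\mu<0$. Let $\Theta$ be the ball of radius $\rho$ around $\theta^0=0$. An \emph{instance} is a family of losses satisfying Assumption \ref{as:loss}. Choose $\lambda^\circ\in\Lambda$ with $\|\lambda^\circ\|_1=\|\Lambda\|_1$, and put
\begin{equation}\label{eq:K}
K:=(M-m)\max_{I\subset[n]}\min\Big\{\sum_{i\in I}|\lambda_i^\circ|,\ \sum_{i\notin I}|\lambda_i^\circ|\Big\}.
\end{equation}
Splitting the clients by the sign of $\lambda_i^\circ$ shows that $K\ge\nu(M-m)=\ell+m$.

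\begin{definition}[Protocol]
The server knows everything except the losses. In each round, it sends arbitrary information to each client and prescribes the length of the reply. A reply is a bit string that depends arbitrarily on the client's loss, the information received so far, and shared randomness. At the end, the server outputs $\hat\theta\in\Theta$. The protocol has \emph{budget} $\bits\in\N$ if all replies together always have at most $\bits$ bits.
\end{definition}

Local computation is unrestricted, so any number of local steps is allowed. Our algorithm becomes a protocol when its messages are rounded; see Remark \ref{rem:round}.

\subsection{Error Floor}

\begin{theorem}\label{thm:floor}
Let $\epsilon\in(0,1)$. Suppose that a protocol with budget $\bits$ and any number of rounds satisfies, on every instance,
\[
\Ep F(\hat\theta)\le F(\theta^\star)+(1-\epsilon)\frac{\ell\rho^2}{2}\qquad\text{or}\qquad \Ep F(\hat\theta)\le\Big(1+(1-\epsilon)\frac{\ell}{M}\Big)F(\theta^\star).
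\]
Then $\bits\ge c\,\epsilon\exp(\epsilon^2d/256)-C\log(2/\epsilon)$, where $c,C>0$ are universal.
\end{theorem}

Hence the first term of \eqref{eq:main3} is optimal for every $\Lambda$. In Example \ref{ex:cvar}, $1+\ell/M=(1-m/M)/(1-\varphi)$, so the factor in Proposition \ref{prop:fair}(i) is optimal too. The hard objectives are $M\rho\|\Lambda\|_1$-Lipschitz on $\Theta$. Consequently, with subexponential communication, no dimension-free distance bound such as \eqref{eq:old} can hold beyond the threshold.

\subsection{Number of Rounds}

\begin{theorem}\label{thm:rounds}
There is a constant $C_0$, depending only on $R$ and $K/\ell$, with the following property. If $d\ge C_0\log(2\bits)$, then every protocol with $R$ rounds and budget $\bits$ has an instance on which
\[
\Ep F(\hat\theta)-F(\theta^\star)\ge\frac{\ell\rho^2}{2}+\frac{(K-\ell)\rho^2}{8(R+3)^2}\exp\left(-(R+2)\sqrt{\frac{8\ell}{K-\ell}}\right).
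\]
\end{theorem}

In Example \ref{ex:cvar}, the weights can be split evenly, so $K-\ell=(M+m)/2\ge(1-\varphi)L/2$. For $\varphi\le1/2$, the second term of \eqref{eq:main3} is therefore optimal up to universal constants in front and in the exponent. For larger $\varphi$ these constants depend only on $\varphi$.

\subsection{Number of Samples}
Now let communication be free. A \emph{query} to client $i$ at any $\theta\in\R^d$ returns the exact value $f_i(\theta)$ and one fresh stochastic gradient. Queries are chosen adaptively, one after another. Our algorithm makes at most $JR$ queries per client.

\begin{theorem}\label{thm:samples}
Let $\delta>0$ and $N\in\N$. For all sufficiently large $d$, every randomized algorithm with at most $N$ queries per client and output $\hat\theta\in\Theta$ has an instance satisfying Assumption \ref{as:noise} on which
\[
\Ep F(\hat\theta)-F(\theta^\star)\ge\frac{\ell\rho^2}{2}+\frac18\min\left\{\frac{\|\lambda^\circ\|_2^2\delta^2}{\ell N},\frac{\|\lambda^\circ\|_2\delta\rho}{\sqrt N}\right\}.
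\]
\end{theorem}

In Example \ref{ex:cvar}, $\|\lambda^\circ\|_2=\|\Lambda\|_2$. With $N=JR$, the bound then matches the last term of \eqref{eq:main3} up to the factor $n$ in $\sigma^2$. It matches the $1/R$ term of Corollary \ref{cor:speedup} up to a universal constant.

\section{Conclusion}
We extended the convergence theorem of \citet{nakakita2024} to every fairness coefficient. Beyond the convexity threshold, the best error attainable with subexponential communication is $\ell\rho^2/2$, and it is approached at the rates of $\ell$-strongly convex optimization. Some questions remain. The lower bounds concern high dimensions, the round bound is not matched when $K-\ell\ll L$, and the factor $n$ in the variance is removed only asymptotically. We have not evaluated the algorithm numerically.

\appendix

\section{Technical Results}

The lower estimate in the first lemma is from the uniqueness proof of \citet{nakakita2024}.

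\begin{lemma}\label{lem:curvature}
For all $\lambda\in\Lambda$ and $x,y\in\R^d$,
\begin{equation}\label{eq:curvature}
\frac\mu2\|x-y\|^2\le f_\lambda(x)-f_\lambda(y)-\langle\nabla f_\lambda(y),x-y\rangle\le\frac L2\|x-y\|^2.
\end{equation}
If $\mu>0$, then $F(\theta)-F(\theta^\star)\ge\frac\mu2\|\theta-\theta^\star\|^2$ on $\Theta$.
\end{lemma}

\begin{proof}
The negative entries of $\lambda$ sum to $-\nu'$ for some $\nu'\in[0,\nu]$, and the others sum to $1+\nu'$. Assumption \ref{as:loss} gives \eqref{eq:curvature} with the constants $(1+\nu')m-\nu'M\ge\mu$ and $(1+\nu')M-\nu'm\le L$. If $\mu>0$, then $F$ is a maximum of $\mu$-strongly convex functions and hence is $\mu$-strongly convex.
\end{proof}

\begin{lemma}\label{lem:vectors}
If $\eta>0$ and $N\le e^{\eta^2d/4}$, then $\R^d$ contains $N$ unit vectors whose pairwise inner products lie in $[-\eta,\eta]$.
\end{lemma}

\begin{proof}
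Draw them independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the failure probability is at most $N(N-1)e^{-\eta^2d/2}<1$.
\end{proof}

We use two further facts. For a nonempty closed convex set $C$, the function $\frac12\dist^2(\theta,C)$ is convex and has the $1$-Lipschitz gradient $\theta-\Pi_C\theta$. For all vectors $\theta,a_1,a_2$,
\begin{equation}\label{eq:two}
\|\theta-a_1\|^2+\|\theta-a_2\|^2=\|\theta\|^2+\|\theta-a_1-a_2\|^2-2\langle a_1,a_2\rangle\ge\|\theta\|^2-2\langle a_1,a_2\rangle.
\end{equation}

\section{Convergence Guarantee of \textsc{Mapl-IA}}

\subsection{Analysis of One Stage}

\begin{lemma}\label{lem:stage}
Let $c,u\in\Theta$ and $\gamma T^2\ge32L$. The output of $\textsc{Stage}(c,T,\gamma)$ satisfies
\[
\Ep F(x_T)-F(u)\le\frac{\gamma+\ell}{2}\|c-u\|^2-\frac\gamma2\Ep\|z_T-u\|^2+\frac{8\sigma^2}{\gamma T}.
\]
\end{lemma}

\begin{proof}
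Put $h_\lambda=f_\lambda+\frac\ell2\|\cdot-c\|^2$, $H=\max_{\lambda\in\Lambda}h_\lambda$, and $W_t=t(t+1)/2$. By \eqref{eq:curvature}, each $h_\lambda$ is convex with upper curvature at most $L+\ell\le2L\le\beta/2$.

Fix $t$, write $y=y_t$, and let $e=\max_{\lambda\in\Lambda}\|g_\lambda-\nabla h_\lambda(y)\|$. The weights sum to one, so $g_\lambda-\nabla h_\lambda(y)=\sum_i\lambda_i(\hat g_i-\nabla f_i(y))$. The Cauchy--Schwarz inequality gives $\Ep e^2\le\sigma^2$. Define
\[
\mathcal{M}(x,\lambda)=h_\lambda(y)+\langle g_\lambda,x-y\rangle+\frac\beta2\|x-y\|^2.
\]
This differs from the server's objective by a constant, so $(x_t,\lambda^t)$ is a saddle point of $\mathcal M$. For every $x\in\Theta$, it follows that
\begin{equation}\label{eq:model}
H(x_t)\le\max_{\lambda\in\Lambda}\mathcal{M}(x_t,\lambda)+e\|x_t-y\|-\frac\beta4\|x_t-y\|^2\le\mathcal{M}(x,\lambda^t)+\frac{e^2}{\beta}.
\end{equation}

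Write $h,g,g'$ for $h_{\lambda^t},g_{\lambda^t},g'_{\lambda^t}$, and put $w=z_t-z_{t-1}$. Take $x=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_t=y+\frac{2}{t+1}w$ in \eqref{eq:model}. This gives
\[
W_tH(x_t)\le W_th(y)+t\langle g,w\rangle+\beta\|w\|^2+W_te^2/\beta.
\]
The projection defining $z_t$ satisfies
\[
t\langle g',z_t-u\rangle\le2\beta\big(\|z_{t-1}-u\|^2-\|z_t-u\|^2-\|w\|^2\big).
\]
Decompose $\langle g,w\rangle=\langle g-g',w\rangle+\langle g',z_t-u\rangle+\langle g',u-z_{t-1}\rangle$, and use $t\langle g-g',w\rangle-\beta\|w\|^2\le t^2\|g-g'\|^2/(4\beta)$. We obtain
\begin{align*}
W_tH(x_t)\le{}&W_th(y)+t\langle g',u-z_{t-1}\rangle+2\beta\big(\|z_{t-1}-u\|^2-\|z_t-u\|^2\big)\\
&+\frac{W_te^2}{\beta}+\frac{t^2\|g-g'\|^2}{4\beta}.
\end{align*}

The past and the first batch determine $\lambda^t$. Conditionally on them, $g'$ has mean $\nabla h(y)$ and variance at most $\sigma^2$. Thus $\Ep\|g-g'\|^2\le2\sigma^2$, and under the expectation we may replace $g'$ by $\nabla h(y)$ in the inner product. Since $W_{t-1}(x_{t-1}-y)=t(y-z_{t-1})$, convexity gives
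\[
W_th(y)+t\langle\nabla h(y),u-z_{t-1}\rangle\le W_{t-1}h(x_{t-1})+th(u)\le W_{t-1}H(x_{t-1})+tH(u).
\]
Therefore $\Ep[W_t(H(x_t)-H(u))+2\beta\|z_t-u\|^2]$ increases by at most $t(t+1)\sigma^2/\beta$ at step $t$. Summing over $t$ and dividing by $W_T=4\beta/\gamma$ yields
\[
\Ep H(x_T)-H(u)\le\frac\gamma2\big(\|c-u\|^2-\Ep\|z_T-u\|^2\big)+\frac{16(T+2)\sigma^2}{3\gamma T(T+1)}.
\]
The claim follows from $F\le H$, $H(u)=F(u)+\frac\ell2\|c-u\|^2$, and $(T+2)/(T+1)\le3/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(i) The stage lengths sum to at most $ST_\circ+R/2\le R$, and each satisfies the condition of Lemma \ref{lem:stage}. Since $T_\circ\le11\sqrt{L/|\mu|}$, we have $S\ge\max\{1,r/22-1\}$. Hence $3^{-S}\le3e^{-r/21}$. We apply Lemma \ref{lem:stage} to each stage, conditionally on the earlier ones.

First let $\mu<0$ and $u\in\Theta$. Put $e_k=\Ep F(x^k)-F(u)$ and $D_k=\Ep\|c^k-u\|^2$. As $c^k=z^k$, $\gamma=\ell/3$, and $T_k\ge R/2^{k+1}$,
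\[
e_k\le\frac{2\ell}{3}\Big(D_{k-1}-\frac{D_k}{4}\Big)+\frac{24\cdot2^{k+1}\sigma^2}{\ell R}.
\]
After multiplication by $4^{1-k}$, the distance terms telescope:
\[
\sum_{k=1}^S4^{1-k}e_k\le\frac{2\ell}{3}D_0+\frac{192\sigma^2}{\ell R}.
\]
The weights sum to $\frac43(1-4^{-S})\ge1$. Therefore
\[
\Ep F(\hat\theta)-F(u)\le\frac{\ell D_0}{2}\Big(1+\frac1{4^S-1}\Big)+\frac{192\sigma^2}{\ell R}.
\]
Since $4^S-1\ge3^S$, this proves \eqref{eq:main1} for every $u$.

Now let $\mu>0$ and $u=\theta^\star$. Define $e_k$ as above, and put $e_0=\frac\mu2\|\theta^0-\theta^\star\|^2$. As $c^k=x^k$, Lemmas \ref{lem:curvature} and \ref{lem:stage} give $e_k\le e_{k-1}/3+24\sigma^2/(\mu T_k)$. Since $T_{S-j}\ge R/2^{j+2}$,
\[
e_S\le3^{-S}e_0+\frac{24\sigma^2}{\mu R}\sum_{j\ge0}3^{-j}2^{j+2}=3^{-S}e_0+\frac{288\sigma^2}{\mu R}.
\]
This proves \eqref{eq:main1}. Lemma \ref{lem:curvature} then gives uniqueness and \eqref{eq:main2}.

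(ii) Put $E_1=L\rho^2/R^2$, $E_2=\sigma\rho/\sqrt R$, and $E_3=|\mu|\rho^2=r^2E_1$. The minimum in \eqref{eq:main3} is $E=\min\{E_2^2/E_3,E_2\}$, with $E=E_2$ if $E_3=0$.

If $r\ge22$ and $E_2\le E_3$, then (i) bounds the excess over $\ell\rho^2/2$ by $\frac32r^2e^{-r/21}E_1+288E$. This suffices, because $r^2e^{-r/42}\le(84/e)^2<1000$.

In the other cases, Lemma \ref{lem:stage} bounds the excess by $\gamma\rho^2/2+8\sigma^2/(\gamma R)\le16E_1+4E_2$. If $r<22$, we use $E_2\le E+E_3/4$ to bound this by $500E_1+4E$, and note that $500\le1500e^{-r/42}$. If $r\ge22$ and $E_2>E_3$, then $16E_1\le E_3<E_2=E$, so the excess is at most $5E$.
\end{proof}

\begin{remark}[Finite precision]\label{rem:round}
If the loss values are reported with error at most $\epsilon_0$, then \eqref{eq:model} gains the term $2\|\Lambda\|_1\epsilon_0$. The bounds \eqref{eq:main1} and \eqref{eq:main3} then gain at most $2R\|\Lambda\|_1\epsilon_0$. Independent unbiased rounding of the gradient coordinates to a grid of width $\epsilon_0/\sqrt d$ increases $\sigma^2$ by at most $n\|\Lambda\|_2^2\epsilon_0^2$. So $\mathcal{O}(nd\log(2+dG/\epsilon_0))$ bits per round suffice when the reported numbers are bounded by $G$. In the instances used for Theorems \ref{thm:floor} and \ref{thm:rounds}, $G$ does not depend on $d$.
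\end{remark}

\subsection{Proofs of Corollary \ref{cor:speedup} and Proposition \ref{prop:fair}}

\begin{proof}[Proof of Corollary \ref{cor:speedup}]
Let $\zeta=R^{-3/2}$, $f=(f_i)_{i\in[n]}$, and $\omega(v)=\max_{\lambda\in\Lambda}\{\langle\lambda,v\rangle-\frac\zeta2\|\lambda\|^2\}$. The function $\omega$ is convex, and its gradient $\Pi_\Lambda(v/\zeta)$ is $\zeta^{-1}$-Lipschitz. Put $F_\zeta=\omega\circ f$ and $\lambda(y)=\nabla\omega(f(y))$. For $x,y\in\Theta$,
\[
0\le F_\zeta(x)-F_\zeta(y)-\langle\lambda(y),f(x)-f(y)\rangle\le\frac{L_{\lambda\theta}^2}{2\zeta}\|x-y\|^2.
\]
Add \eqref{eq:curvature} with $\lambda=\lambda(y)$. This shows that $F_\zeta$ satisfies \eqref{eq:curvature} on $\Theta$ with constants $\mu$ and $L+L_{\lambda\theta}^2/\zeta$.

The server computes $\lambda(y)$ from the exact loss values. So $\hat g_{\lambda(y)}$ and $\hat g'_{\lambda(y)}$ are independent unbiased estimates of $\nabla F_\zeta(y)$, with variance at most $\|\Lambda\|_2^2\delta^2/\lfloor J/2\rfloor$. Apply Theorem \ref{thm:main}(i) to the single function $F_\zeta$ with these constants. Here $r=\Omega(R^{1/4})$, so the exponential term is $\mathcal{O}(R^{-3/2})$. Finally, $0\le F-F_\zeta\le\zeta\|\Lambda\|_2^2/2$.
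\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fair}]
We have $0\le F_B\le F_A$, because $A$ and $B$ intersect. Put $q=m/M$. The bound $\nu\le\varphi/(1-\varphi)$ and the hypothesis $\mu<0$ give $\varphi>q$. The same bound shows that $\Lambda_q(A,B)$ has nonnegative curvature parameter, and hence no floor. Part (i) now follows from Theorem \ref{thm:main}(ii) and
\[
F_A-\varphi F_B\le F_A-qF_B\le\frac{1-q}{1-\varphi}(F_A-\varphi F_B).
\]
For (ii), every $\theta\in\Theta$ satisfies
\[
1-\frac1{\mathfrak{R}(\theta)}=\frac{1-\varphi}{\varphi}\Big(\frac{F(\theta)}{F_A(\theta)}-1\Big)\le\frac{1-\varphi}{\varphi}\Big(\frac{F(\theta)}{F_A(\theta^0)}-1\Big),
\]
with equality at $\theta^0$. Theorem \ref{thm:main}(i), applied with the minimizer $u$ that defines $\Gamma$, gives $\limsup_R\Ep F(\hat\theta)\le F(\theta^0)-\Gamma$.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}

The map $f\mapsto\rho^{-2}f(\rho\,\cdot)$ preserves curvatures and replaces $\delta$ by $\delta/\rho$. We may therefore assume $\rho=1$.

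\subsection{A Family of Instances}
Let $[n]=I_1\cup I_2$ be a partition attaining \eqref{eq:K}, and put $\tau_j=K/\sum_{i\in I_j}|\lambda_i^\circ|\le M-m$. Take $p\in\R^d$ and closed convex sets $C_1,C_2$ containing $0$. Let $G_j=\frac12\dist^2(\cdot,C_j)$. For $i\in I_j$, define
\begin{equation}\label{eq:instance}
f_i(\theta)=\frac{\|p\|^2}{2m}-\langle p,\theta\rangle+\begin{cases}\frac m2\|\theta\|^2+\tau_jG_j(\theta)+\frac{M-m}{2},&\lambda_i^\circ\ge0,\\[2pt] \frac M2\|\theta\|^2-\tau_jG_j(\theta),&\lambda_i^\circ<0.\end{cases}
\end{equation}

\begin{lemma}\label{lem:instance}
The losses \eqref{eq:instance} satisfy Assumption \ref{as:loss}. If $\bar\theta\in C_1\cap C_2$ is a unit vector, then
\[
F(\theta)-F(\bar\theta)\ge\frac\ell2+\langle p,\bar\theta\rangle+\Phi(\theta),\qquad \Phi(\theta):=K\big(G_1(\theta)+G_2(\theta)\big)-\frac\ell2\|\theta\|^2-\langle p,\theta\rangle.
\]
If also $p=0$, then $F(\bar\theta)=M/2$.
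\end{lemma}

\begin{proof}
The curvature bounds hold because $G_j$ is convex and $1$-smooth. Since $0\le G_j\le\frac12\|\cdot\|^2$, we have $f_i(\theta)\ge\frac m2\|\theta-p/m\|^2\ge0$. At $\bar\theta$, all the losses have the same value, which is $M/2$ if $p=0$. The weights sum to one, so $F(\bar\theta)=f_{\lambda^\circ}(\bar\theta)$. Also $F\ge f_{\lambda^\circ}$ everywhere. Finally, $f_{\lambda^\circ}-\Phi$ is constant because $(1+\nu)m-\nu M=-\ell$, and $\Phi(\bar\theta)=-\ell/2-\langle p,\bar\theta\rangle$.
\end{proof}

Suppose that player $j\in\{1,2\}$ knows $C_j$, and that $p$ is known to both. Using public coins, they can simulate a protocol on \eqref{eq:instance} with at most $\bits$ bits. Each runs a copy of the server and forwards the replies of the clients in $I_j$. Both learn $\hat\theta$.

\subsection{Proof of Theorem \ref{thm:floor}}
We use the following theorem of \citet{ks1992} and \citet{razborov1992}. If two players with public coins hold $S_1,S_2\subset[N]$ and decide whether $S_1\cap S_2=\varnothing$ with error probability at most $1/3$ on every input, then they exchange $\Omega(N)$ bits in the worst case.

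\begin{proof}
Put $\eta=\epsilon/8$ and $N=\lfloor e^{\eta^2d/4}\rfloor$, and take $v_1,\ldots,v_N$ from Lemma \ref{lem:vectors}. Use \eqref{eq:instance} with $p=0$ and $C_j=\conv(\{0\}\cup\{v_w:w\in S_j\})$. Let $Y=\|\cdot\|^2-2G_1-2G_2$. Then $Y\le1$ on $\Theta$, and $\Phi\ge-\ell Y/2$ because $K\ge\ell$.

If $S_1$ and $S_2$ are disjoint, then $\langle a_1,a_2\rangle\le\eta$ for all $a_j\in C_j$. By \eqref{eq:two}, $Y\le2\eta=\epsilon/4$ everywhere.

If $w\in S_1\cap S_2$, apply Lemma \ref{lem:instance} with $\bar\theta=v_w$. Since $F(\theta^\star)\le F(\bar\theta)=M/2$, either hypothesis gives $\Ep F(\hat\theta)-F(\bar\theta)\le(1-\epsilon)\ell/2$. Hence $\Ep Y(\hat\theta)\ge\epsilon$. It follows that $Y(\hat\theta)\ge\epsilon/2$ with probability at least $\epsilon/2$.

After a simulation, player 1 sends $2G_1(\hat\theta)\in[0,1]$ to accuracy $\epsilon/10$. Player 2 declares an intersection if the resulting estimate of $Y(\hat\theta)$ exceeds $3\epsilon/8$. With $\lceil4/\epsilon\rceil$ independent repetitions, this decides disjointness with error at most $e^{-2}$. Thus $\lceil4/\epsilon\rceil(\bits+\mathcal{O}(\log(2/\epsilon)))=\Omega(N)$.
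\end{proof}

\subsection{Proof of Theorem \ref{thm:rounds}}
Consider the complete $N$-ary tree of depth $T$. Each internal node points to an independent uniformly random child. Following the pointers from the root leads to a leaf $w^\star$. One player knows the pointers at even depths, and the other knows those at odd depths. The next lemma is a standard round elimination argument \citep{miltersen1998,sen2008}.

\begin{lemma}\label{lem:tree}
Let the players alternately send $k<T$ messages of $\bits$ bits each, starting with the player who does not know the root pointer. Private and public coins are allowed. A list of at most $Q$ leaves, computed from the messages and the public coins, contains $w^\star$ with probability at most $Q/N^{T-k}+k\sqrt{\bits/N}$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, the leaf $w^\star$ is uniform and independent of the list.

For $k\ge1$, fix the coins so that the success probability does not decrease. Let $X_1,\ldots,X_N$ be the first speaker's pointers in the $N$ subtrees below the root, and let $Z$ be the first message. The $X_i$ are independent, so the mutual informations satisfy $\sum_iI(X_i;Z)\le\bits\log2$. By Pinsker's and Jensen's inequalities, the total variation distance between the law of $(X_i,Z)$ and the product of its marginals is at most $\sqrt{\bits/N}$ on average over $i$.

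Given an input of depth $T-1$, the players publicly draw a uniform root pointer $i$ and an independent $z$ with the law of $Z$. They place their input in subtree $i$. The first speaker privately draws the other $X_{i'}$ from their conditional law given $X_i$ and $Z=z$, or arbitrarily if this law is undefined. The other player fills in the remaining pointers uniformly. They run the protocol from the second message on, and keep the listed leaves below $i$.

The simulated joint law of all pointers and the first message is within total variation distance $\sqrt{\bits/N}$ of the true law. The new protocol has $k-1$ messages, and its first speaker does not know the new root pointer. The induction hypothesis completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rounds}]
Put $T=R+2$ and $K'=K-\ell>0$.

\emph{Step i: a growing chain.}
Let $\omega>0$ satisfy $\cosh\omega=K/K'$, and put $q=e^{-\omega}$. Then
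\[
\frac{2Kq}{1+q^2}=K',\qquad \frac{K(1-q)^2}{1+q^2}=\ell,\qquad \omega\le\sqrt{2\ell/K'}.
\]
Let $u=(u_0,\ldots,u_T)$ be the positive unit vector with $u_k=qu_{k+1}$. It satisfies $u_0^2\ge q^{2T}/(T+1)$. Put $g=K'u_0/(2T)$ and
\[
\Psi(x)=\frac{K}{2(1+q^2)}\sum_{k=0}^{T-1}(x_k-qx_{k+1})^2-\frac\ell2\|x\|^2-gx_0,\qquad x\in\R^{T+1}.
\]
Expanding the squares gives
\[
\sum_{k<T}(x_k-qx_{k+1})^2=q\sum_{k<T}(x_k-x_{k+1})^2+(1-q)^2\|x\|^2+q(1-q)x_0^2-(1-q)x_T^2.
\]
For $\|x\|\le1$, the Cauchy--Schwarz inequality and $g\le K/2$ therefore yield
\begin{equation}\label{eq:chain}
\Psi(x)\ge\frac{K'}{4T}(x_0-x_T)^2-g(x_0-x_T)-gx_T-\frac K2x_T^2\ge-\frac{gu_0}{2}-K|x_T|.
\end{equation}

\emph{Step ii: hiding the chain in a tree.}
Let $\eta=(gu_0/(32K))^2$, which depends only on $R$ and $K/\ell$. Put $N=\lceil(R+1)^2\bits/\eta^2\rceil$. If $C_0$ is large enough, $\R^d$ contains $T+1$ orthogonal blocks of dimension $\lceil4T\eta^{-2}\log N\rceil$. By Lemma \ref{lem:vectors}, we can assign to each node $w$ of depth $k$ a unit vector $v_w$ in block $k$, with $|\langle v_w,v_{w'}\rangle|\le\eta$ for $w\ne w'$.

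For a leaf $w$, let $w|k$ be its ancestor at depth $k$, and define the isometry $U_wx=\sum_{k=0}^Tx_kv_{w|k}$. Draw random pointers, giving the even depths to player 1. Let $S_j$ be the set of leaves whose paths follow the pointers at all depths of player $j$. Use \eqref{eq:instance} with
\[
C_j=\conv\big(\{0\}\cup\{U_wu:w\in S_j\}\big),\qquad p=g\,v_{\mathrm{root}}.
\]
Write $U=U_{w^\star}$. Then $\bar\theta=Uu$ is a unit vector in $C_1\cap C_2$, and $\langle p,\bar\theta\rangle=gu_0$.

\emph{Step iii: comparison with the chain.}
We claim that
\begin{equation}\label{eq:lift}
\Phi(\theta)\ge\Psi(U^\top\theta)-4K\eta\qquad\text{for all }\theta\in\Theta.
\end{equation}
Put $x=U^\top\theta$ and $P=I-UU^\top$. Let $V_j$ be the subspace of $y\in\R^{T+1}$ with $y_k=qy_{k+1}$ at all depths $k<T$ of player $j$. The constraints of one player involve disjoint pairs of coordinates, so
\[
\dist^2(x,V_1)+\dist^2(x,V_2)=\frac1{1+q^2}\sum_{k<T}(x_k-qx_{k+1})^2.
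\]

Let $a_j=\Pi_{C_j}\theta$, and write $a_j=\sum_{w\in S_j}\alpha_wU_wu$ with $\alpha_w\ge0$ and $\sum_w\alpha_w\le1$. Let $\bar\alpha_k$ be the total weight of the leaves with $w|k=w^\star|k$. Then $|(U^\top a_j)_k-\bar\alpha_ku_k|\le\eta u_k$. At each depth $k$ of player $j$ we have $\bar\alpha_{k+1}=\bar\alpha_k$, so $(\bar\alpha_ku_k)_k\in V_j$. Hence $\dist(U^\top a_j,V_j)\le\eta$. Since $\dist(x,V_j)\le1$, this implies
\begin{equation}\label{eq:on}
\|x-U^\top a_j\|^2\ge\dist^2(x,V_j)-2\eta.
\end{equation}

Next take $w\in S_1$ and $w'\in S_2$. If $w|k=w'|k$, then this node is reached by following the pointers of both players. It therefore equals $w^\star|k$, and $Pv_{w|k}=0$. So for each $k$, either one of $Pv_{w|k}$ and $Pv_{w'|k}$ vanishes, or the nodes $w|k$, $w'|k$, and $w^\star|k$ are distinct. In both cases, $|\langle Pv_{w|k},Pv_{w'|k}\rangle|\le\eta+\eta^2\le2\eta$. As $P$ preserves the blocks and $\|u\|=1$, we get $\langle Pa_1,Pa_2\rangle\le2\eta$. Now \eqref{eq:two} gives
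\begin{equation}\label{eq:off}
\|P\theta-Pa_1\|^2+\|P\theta-Pa_2\|^2\ge\|P\theta\|^2-4\eta.
\end{equation}
We have $2G_j(\theta)=\|x-U^\top a_j\|^2+\|P\theta-Pa_j\|^2$ and $\|\theta\|^2=\|x\|^2+\|P\theta\|^2$. Adding \eqref{eq:on} for $j=1,2$ to \eqref{eq:off} therefore yields $\Phi(\theta)\ge\Psi(x)+\frac{K'}{2}\|P\theta\|^2-4K\eta$. This proves \eqref{eq:lift}.

\emph{Step iv: the last coordinate stays hidden.}
The players can simulate $R$ rounds with $R+1$ alternating messages, starting with player 2. Message $k$ contains the replies of the speaker's clients in rounds $k-1$ and $k$, as far as these rounds exist, padded to $\bits$ bits. The messages and the public coins determine $\hat\theta$.

List the leaves with $\langle v_w,\hat\theta\rangle^2>2\eta$. If there are $Q$ of them, their Gram matrix has norm at most $1+Q\eta$. Thus $2\eta Q\le1+Q\eta$, that is, $Q\le1/\eta$. By Lemma \ref{lem:tree}, the list contains $w^\star$ with probability at most $1/(\eta N)+(R+1)\sqrt{\bits/N}\le2\eta$. It follows that $\Ep|(U^\top\hat\theta)_T|\le\sqrt{2\eta}+2\eta$.

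Lemma \ref{lem:instance}, \eqref{eq:chain}, and \eqref{eq:lift} now give, on average over the pointers,
\[
\Ep[F(\hat\theta)-F(\bar\theta)]\ge\frac\ell2+\frac{gu_0}{2}-8K\sqrt\eta=\frac\ell2+\frac{gu_0}{4}\ge\frac\ell2+\frac{K'e^{-2\omega T}}{8T(T+1)}.
\]
Some choice of the pointers attains at least this average, and $F(\theta^\star)\le F(\bar\theta)$. The bound on $\omega$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:samples}}

\begin{proof}
Put
\[
\varsigma=\frac{\|\lambda^\circ\|_2\delta}{\sqrt N},\qquad s=\frac12\min\Big\{\varsigma,\frac{\varsigma^2}{\ell}\Big\},\qquad s_i=\frac{s\lambda_i^\circ}{\|\lambda^\circ\|_2^2},\qquad \pi=\frac{s^2}{\varsigma^2}\le\frac14.
\]
Let $\eta\in(0,1/2)$, and let $v$ be uniform on the unit sphere. Put $C_v=\{\theta\in\Theta:\langle v,\theta\rangle\le\eta\}$ and $G_v=\frac12\dist^2(\cdot,C_v)$. Define
\[
f_i(\theta)=c_i-s_i\langle v,\theta\rangle+\begin{cases}\frac m2\|\theta\|^2,&\lambda_i^\circ\ge0,\\[2pt] \frac{M-\ell/\nu}{2}\|\theta\|^2+\frac\ell\nu G_v(\theta),&\lambda_i^\circ<0.\end{cases}
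\]
The curvature bounds hold because $\ell/\nu\le M-m$.

For $s_i\ne0$, the stochastic loss is obtained by replacing $s_i$ with $s_i\xi/\pi_i$, where $\xi$ is Bernoulli with mean $\pi_i=s_i^2/\delta^2$. The other clients are noiseless. Assumption \ref{as:noise} holds, since the variance is at most $s_i^2/\pi_i=\delta^2$. Draw $N$ samples per client in advance. All of them vanish with probability at least $1-N\sum_i\pi_i=1-\pi$.

The value $G_v(v)=(1-\eta)^2/2$ does not depend on $v$. So we can choose the $c_i$, independently of $v$, such that all $f_i(v)$ are equal and all stochastic losses are nonnegative. Then $F(v)=f_{\lambda^\circ}(v)$. Up to a constant, $f_{\lambda^\circ}=-\ell G_v-s\langle v,\cdot\rangle$. Therefore
\begin{equation}\label{eq:gap}
F(\theta)-F(\theta^\star)\ge f_{\lambda^\circ}(\theta)-f_{\lambda^\circ}(v)\ge(1-\eta)^2(\ell/2+s)\qquad\text{for all }\theta\in C_v.
\end{equation}

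Fix the coins of the algorithm. Consider an auxiliary run in which every $\xi$ is zero and $G_v$ is replaced by $\frac12\dist^2(\cdot,\Theta)$. In this run, the answer at $\theta$ depends on $v$ only through $\langle v,\theta\rangle$. Let $\theta_1,\ldots,\theta_k$ be the queries and the output, padded so that $k=nN+1$, and assume $d>k$.

Choose orthonormal $e_1,\ldots,e_k$ successively so that $\theta_j\in\operatorname{span}(e_1,\ldots,e_j)$, with $e_j$ a function of $\langle v,e_1\rangle,\ldots,\langle v,e_{j-1}\rangle$. By rotation invariance and induction, conditionally on these values the remaining component of $v$ is uniform on a sphere of radius at most one in $\operatorname{span}(e_1,\ldots,e_{j-1})^\perp$. Thus $\Ep\langle v,e_j\rangle^2\le1/(d-k)$. If $d\ge k+k/\eta^3$, Markov's inequality gives $\sum_j\langle v,e_j\rangle^2\le\eta^2$ with probability at least $1-\eta$.

On this event, $\langle v,\theta_j\rangle\le\eta\|\theta_j\|$ for all $j$. Then $\Pi_\Theta\theta_j\in C_v$, so $G_v$ and $\frac12\dist^2(\cdot,\Theta)$ have the same value and gradient at $\theta_j$. If also every $\xi$ vanishes, the true run coincides with the auxiliary run, and $\hat\theta\in C_v$. By \eqref{eq:gap}, the expected error, averaged over $v$, is at least
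\[
(1-\pi-\eta)(1-\eta)^2(\ell/2+s).
\]
Since $\pi\le1/4$ and $\pi\ell/2\le s/4$, we have $(1-\pi)(\ell/2+s)\ge\ell/2+s/2$. For small enough $\eta$, the average error is therefore at least $\ell/2+s/4$. Some $v$ attains this value.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alistarh and Korhonen(2021)]{alistarh2021} Alistarh, D. and Korhonen, J. H. (2021). Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

\bibitem[Allen-Zhu and Orecchia(2017)]{allenzhu2017} Allen-Zhu, Z. and Orecchia, L. (2017). Linear coupling: An ultimate unification of gradient and mirror descent. \emph{ITCS}.

\bibitem[Ambrosio et~al.(2008)]{ambrosio2008} Ambrosio, L., Gigli, N., and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.

\bibitem[Arjevani et~al.(2023)]{arjevani2023} Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199.

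\bibitem[Arjevani and Shamir(2015)]{arjevani2015} Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}. arXiv:1506.01900.

\bibitem[Aybat et~al.(2019)]{aybat2019} Aybat, N. S., Fallah, A., G\"urb\"uzbalaban, M., and Ozdaglar, A. (2019). A universally optimal multistage accelerated stochastic gradient method. \emph{NeurIPS}. arXiv:1901.08022.

\bibitem[Chen et~al.(2023)]{chen2023} Chen, L., Fernando, H., Ying, Y., and Chen, T. (2023). Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. \emph{NeurIPS}.

\bibitem[Davis and Drusvyatskiy(2019)]{davis2019} Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29.

\bibitem[Deng et~al.(2020)]{deng2020} Deng, Y., Kamani, M. M., and Mahdavi, M. (2020). Distributionally robust federated averaging. \emph{NeurIPS}.

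\bibitem[Drusvyatskiy and Paquette(2019)]{drusvyatskiy2019} Drusvyatskiy, D. and Paquette, C. (2019). Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Mathematical Programming}, 178.

\bibitem[Erraji et~al.(2026)]{erraji2026} Erraji, B., Perrot, M., and Bellet, A. (2026). Loss gap parity for fairness in heterogeneous federated learning. arXiv:2603.29818.

\bibitem[Ghadimi and Lan(2013)]{ghadimi2013} Ghadimi, S. and Lan, G. (2013). Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. \emph{SIAM Journal on Optimization}, 23.

\bibitem[Kalyanasundaram and Schnitger(1992)]{ks1992} Kalyanasundaram, B. and Schnitger, G. (1992). The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics}, 5.

\bibitem[Lan and Zhang(2023)]{lan2023} Lan, G. and Zhang, Z. (2023). Optimal methods for convex risk-averse distributed optimization. \emph{SIAM Journal on Optimization}, 33. arXiv:2203.05117.

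\bibitem[McMahan et~al.(2017)]{mcmahan2017} McMahan, B., Moore, E., Ramage, D., Hampson, S., and Ag\"uera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}.

\bibitem[Miltersen et~al.(1998)]{miltersen1998} Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. (1998). On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences}, 57.

\bibitem[Mohri et~al.(2019)]{mohri2019} Mohri, M., Sivek, G., and Suresh, A. T. (2019). Agnostic federated learning. \emph{ICML}.

\bibitem[Muratori and Savar\'e(2020)]{muratori2020} Muratori, M. and Savar\'e, G. (2020). Gradient flows and evolution variational inequalities in metric spaces. I: Structural properties. \emph{Journal of Functional Analysis}, 278. arXiv:1810.03939.

\bibitem[Nakakita et~al.(2024)]{nakakita2024} Nakakita, S., Kaneko, T., Takamaeda-Yamazaki, S., and Imaizumi, M. (2024). Federated learning with relative fairness. arXiv:2411.01161.

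\bibitem[Nesterov(2004)]{nesterov2004} Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

\bibitem[Nesterov(2005)]{nesterov2005} Nesterov, Y. (2005). Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103.

\bibitem[Razborov(1992)]{razborov1992} Razborov, A. A. (1992). On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 106.

\bibitem[Sen and Venkatesh(2008)]{sen2008} Sen, P. and Venkatesh, S. (2008). Lower bounds for predecessor searching in the cell probe model. \emph{Journal of Computer and System Sciences}, 74.

\bibitem[Yu et~al.(2023)]{yu2023} Yu, Y., Karimireddy, S. P., Ma, Y., and Jordan, M. I. (2023). Scaff-PD: Communication efficient fair and robust federated learning. arXiv:2307.13381.

\end{thebibliography}

\end{document}
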